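# Exact Limits on Sensor Error for Decentralized Multi-Target Tracking on Cellular Sheaves

Claude

*Autonomous unpublished manuscript*

**Abstract**—A heterogeneous team modeled by a cellular sheaf can track the harmonic extension of its targets without exchanging messages, provided that a relative cohomology group vanishes and its range–bearing sensors are exact. This work determines how much time-varying sensor error that guarantee can withstand, over all decentralized controllers. Consider a connected team with a common clock, a harmonic residual of bounded rate, and bearing errors below $\pi/2$. The guarantee can be kept if and only if no wrong configuration can look correct to every agent at once. In terms of the normalized spectral gap $\lambda$, the worst-case bearing tolerance is exactly $\frac12\arccos(1-\lambda)$. The sheaf Laplacian controller tolerates every smaller angle when range errors are small, and two-agent examples defeat every decentralized controller at any larger angle. When the targets always extend to a global section, static linear controllers tolerate every angle below $\pi/4$, which is sharp for such controllers.

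## I. Introduction

Many coordination laws on undirected graphs are stable because the two ends of each edge act on the same relative measurement. Agents that communicate can arrange this by sharing one reading. Agents that rely only on onboard sensors measure each edge twice, and the two readings need not agree.

Hanks, Nino, Bou Barcelo, Copeland, Dixon, and Fairbanks [1] cast heterogeneous multi-target tracking as harmonic extension on a cellular sheaf (see also [2]). Their agents reconstruct edge residuals from range and bearing and exchange no messages. When the relative cohomology is trivial, their sheaf Laplacian controller drives the tracking error semi-globally and exponentially into a ball that shrinks as the gain grows. Switching topologies are treated in [3]. The analysis in [1] assumes exact readings, which leaves open how accurate the sensors must be and whether another controller could use worse ones.

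Inconsistent sensing has been studied for particular formation and consensus laws. Mismatched distances or compasses cause distortion and drift (e.g., [4], [5]). Consensus with one rotation or scale error per agent is analyzed in [6], [7], and the recent work [8] treats offsets and static distortions between the two copies of an edge. The present work allows arbitrary sheaves and independent time-varying errors at both ends of every edge, and it optimizes over all decentralized controllers.

### Contributions

The obstruction identified here is called a *phantom*. It is a wrong configuration in which each agent can receive the readings it would get at the harmonic extension of some target configuration. Different agents may be led to suspect different target configurations. Under the assumptions of Sections II and III, the results are as follows.

- The guarantee of [1] extends to a given level of range error, and of bearing error below $\pi/2$, if and only if there is no phantom at that level (Theorem 1). With exact sensors, this is the cohomology condition of [1].
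- The worst-case bearing tolerance at normalized gap $\lambda$ is $\frac12\arccos(1-\lambda)$, and the controller of [1] is optimal in this sense (Theorems 2 and 3). The lower bound covers nonlinear, time-varying, and adaptive controllers.
- If the targets always extend to a global section, the worst-case tolerance of static linear controllers is $\pi/4$, regardless of size and conditioning (Theorem 4).

Several ideas are borrowed. Splicing locally indistinguishable runs is standard in distributed computing [9], and robots signal by motion in [10]. The locking-sequence argument is from [11], and stabilization by nested gains goes back to [12].

## II. Preliminaries

Let $G$ be a finite simple graph with $N$ agent vertices $V_q$ and with target vertices $V_p$. Edges between targets play no role and are omitted. Orient every edge so that its tail is an agent.

A cellular sheaf $\mathcal F$ assigns a Euclidean space to each vertex and edge, and a linear restriction map $\mathcal F_{i\trianglelefteq e}$ to each incident pair. For a configuration $x=(q,p)$ of agents and targets, the *residual* of the edge $e$ from $i$ to $j$ is
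$$y_e\triangleq\mathcal F_{i\trianglelefteq e}x_i-\mathcal F_{j\trianglelefteq e}x_j .$$
Write $y=\delta q+\delta_p p$, and let $\delta_{e,i}$ denote the blocks of $\delta$. The degree-0 cohomology relative to the targets is $\ker\delta$.

**Assumption 1.** The relative cohomology is trivial, so $\mathcal H\triangleq\delta^\top\delta$ is positive definite.

The *harmonic extension* of $p$ is $q^*\triangleq-\mathcal H^{-1}\delta^\top\delta_pp$, and $(q^*,p)$ is called a harmonic configuration. Its residual $y^*$ satisfies $\delta^\top y^*=0$. The tracking error is $z\triangleq q-q^*$, so that
$$y=\delta z+y^*.\tag{1}$$
Let $\mathcal Y$ be the linear space of all harmonic residuals $y^*$, and let $\mathcal N_i$ be its restriction to the edges at agent $i$. The case $\mathcal Y=0$ means that every $p$ extends to a global section, as is assumed in [3].

Let $\mathcal H_0$ be the block diagonal part of $\mathcal H$. Define the *normalized gap* and an associated angle by
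$$\lambda\triangleq\min_{z\ne0}\frac{z^\top\mathcal Hz}{z^\top\mathcal H_0z}\in(0,1],\qquad \theta_\lambda\triangleq\tfrac12\arccos(1-\lambda).$$
Thus $\lambda=2\sin^2\theta_\lambda$.

## III. Problem Formulation

### A. System Dynamics

As in [1], agents and targets obey
$$\dot q_i=f_i(q_i,t)+g_i(q_i,t)u_i+\omega_i,\qquad \dot p_j=f_j(p_j,t)+\omega_j,$$
where $g_i$ is known and has full row rank. Setting $u_i=g_i^+v_i$ gives $\dot z=v+d$, where $d$ collects the drifts and disturbances. The system is *drift-free* if every $f$ is zero and every $g$ is the identity.

**Assumption 2.** For a fixed nondecreasing function $\rho$, and a constant $\bar d\ge0$ unknown to the controller,
$$\|d\|\le\rho(\|z\|)\|z\|+\bar d,\qquad \|\dot y^*\|\le\bar d .$$

The first inequality is the bound used in the stability analysis of [1]. The second is additional, and it holds whenever the target velocities are bounded.

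### B. Sensing Model

**Definition 1.** Let $0\le\theta<\pi/2$ and $\sigma\ge1$. A vector $\tilde y$ is a *$(\theta,\sigma)$-reading* of $y$ if
$$\sigma^{-1}\|y\|\le\|\tilde y\|\le\sigma\|y\|,\qquad \langle\tilde y,y\rangle\ge\cos\theta\,\|\tilde y\|\|y\| .$$

At every time, agent $i$ receives such a reading $\tilde y_{i,e}$ of each incident residual. Write $\tilde y_i\triangleq(\tilde y_{i,e})_{e\ni i}$. Readings are measurable in time and otherwise arbitrary.

A *decentralized controller* assigns to each agent a deterministic causal map from its own reading history to $v_i$. The map may depend on time and on the whole sheaf. A *run* is an absolutely continuous closed-loop trajectory together with its readings. Controllers are required to be well posed in the drift-free system with exact readings: runs exist from every state, and they can be continued indefinitely under any bounded continuous disturbances. The controller of [1] is
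$$v_i=-k\sum_{e\ni i}\delta_{e,i}^\top\tilde y_{i,e}.\tag{2}$$

The next assumption is used only for the construction in Section IV.

**Assumption 3.** The agent graph is connected, and the restriction maps on its edges are nonzero.

### C. Control Objective

For a run on $[0,t]$, let $\bar y\triangleq\sup\|y^*\|$. Let $\bar\epsilon$ be the least number for which $\|\tilde y_{i,e}-y_e\|\le\bar\epsilon\|y_e\|$ throughout the run.

**Definition 2.** A family of decentralized controllers, indexed by a gain $k$, is *$(\theta,\sigma)$-tolerant* if there are $C,a>0$ with the following property. For every $R>0$ and all sufficiently large $k$, each run with $(\theta,\sigma)$-readings that satisfies Assumption 2 and $\|z(0)\|+\bar d/k+\bar\epsilon\bar y\le R$ obeys
$$\|z(t)\|\le C\big(\exp(-akt)\|z(0)\|+\bar d/k+\bar\epsilon\,\bar y\big).\tag{3}$$

With exact sensors, (3) is a guarantee of the form given in [1, Theorem 1]. The last term permits an offset proportional to the sensor error that actually occurs.

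**Problem 1.** Determine the pairs $(\theta,\sigma)$ for which a tolerant family exists.

**Definition 3.** A *$(\theta,\sigma)$-phantom* is a nonzero agent configuration $z$ such that, for every agent $i$, some $n^i\in\mathcal N_i$ consists of $(\theta,\sigma)$-readings of the residuals $(\delta z)_e$, $e\ni i$.

A $(0,1)$-phantom satisfies $\delta^\top\delta z=0$, so it is just a nonzero relative cohomology class. The absence of phantoms is therefore a robust form of Assumption 1.

## IV. Control Design

This section supposes that Assumptions 1–3 hold and that there is no $(\theta,\sigma)$-phantom. Constants may depend on the sheaf, $\theta$, and $\sigma$, but never on $k$ or the run.

The first lemma shows that a large error is noticed by some agent.

**Lemma 1.** There is $c_0\in(0,1]$ such that, whenever $\|y^*\|\le c_0\|z\|$, all $(\theta,\sigma)$-readings of (1) satisfy $\max_i\operatorname{dist}(\tilde y_i,\mathcal N_i)\ge c_0\|z\|$.

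*Proof.* Otherwise, after scaling, there is a sequence with $\|z\|=1$, $y^*\to0$, and all the distances tending to zero. The readings are bounded, and the relation in Definition 1 is closed. A subsequential limit is therefore a phantom. ∎

The agents will use motion to spread this information and to agree on their readings. Since such motion itself creates tracking error, it is limited by a budget proportional to the anomaly observed.

Divide time into epochs of length $1/k$, each with three equal phases. The first two phases consist of slots on a fixed schedule. For each end $i$ of an edge $e$ between agents, fix $w_{i,e}$ with $\|\delta_{e,i}w_{i,e}\|=1$. A *pulse of size $s$* occupies one slot. Agent $i$ commands the displacement $sw_{i,e}$, reaching the *peak*, and then commands the opposite displacement. All other agents command zero velocity.

The parameters $K,K',h,n,T$ below are chosen in the subsequent analysis.

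**Phase 1 (alarm).** Each agent initializes its *level* to $\mu_i=\operatorname{dist}(\tilde y_i,\mathcal N_i)$. The list of ordered pairs $(i,j)$ of adjacent agents is then traversed $N$ times. In the slot for $(i,j)$, agent $i$ makes a pulse of size $K\mu_i$. Agent $j$ subtracts its readings of the shared edge at the start and at the peak. If the norm of the difference exceeds $\mu_j$, it becomes the new $\mu_j$.

**Phase 2 (descent).** This phase has $n$ rounds. Once the effort $\int\|v_i\|\,dt$ spent in the phase reaches the budget $K'\mu_i$, agent $i$ commands zero velocity until the phase ends. Each round has three steps.

1. All agents sample their readings. The tail $i$ of each edge forms $\hat y_e=2^m u$, where $m=\lfloor\log_2\|\tilde y_{i,e}\|\rfloor$. The unit vector $u$ is taken from a fixed finite set and lies within angle $(\pi/2-\theta)/2$ of the sample. An agent whose sample is zero uses $\hat y_e=0$.
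2. If the head $j$ is an agent, the tail transmits $u$ and $m\bmod M$, where $M>4\log_2\sigma+2$ is a fixed integer. Bits are sent one at a time. A one is a pulse of size $5\sigma^5\|\tilde y_{i,e}\|$, and a zero is a pulse of size zero. Agent $j$ decodes a one if its range reading at the peak exceeds $2\sigma^2\|\tilde y_{j,e}\|$. Both sizes refer to the samples from step 1. Agent $j$ then forms its copy of $\hat y_e$, using the integer in the decoded residue class nearest to $\log_2\|\tilde y_{j,e}\|$. Invalid bit strings are treated as a fixed valid one.
3. Each agent $i$ commands the displacement $-h\sum_{e\ni i}\delta_{e,i}^\top\hat y_e$, using its own copies.

**Phase 3 (harmonic extension).** All agents apply (2) with gain $3kT$.

Let $D$ denote the integral of $\|d\|+\|\dot y^*\|$ from the start of the epoch to the current time.

**Lemma 2.** There are $h>0$, $\varrho<1$, and $C_0>0$, all independent of $n$, and constants $C_n$, with the following property. Let $z'$ be the error at the start of Phase 2. Until some budget is exhausted, each agent's effort is at most $C_0\|z'\|+C_n(\bar y+D)$. If no budget is exhausted, the phase ends with
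$$\|z\|\le\varrho^n\|z'\|+C_n(\bar y+D).$$

*Proof.* Let $z$ and $y$ be the values at the start of a round. The tail's vector has norm between $\|y_e\|/(2\sigma)$ and $\sigma\|y_e\|$, and its angle with $y_e$ is at most $(\pi/2+\theta)/2<\pi/2$. Hence $\langle\hat y,y\rangle\ge c\|y\|^2$ for some $c>0$.

Apart from the current pulse, a residual changes by at most $(1+\|\delta\|)D$ during step 2. Suppose that $\|y_e\|$ exceeds this amount. A zero then produces a range reading of at most
$$2\sigma\|y_e\|\le2\sigma^2\|\tilde y_{j,e}\|,$$
whereas a one produces a range reading of at least
$$\sigma^{-1}(5\sigma^4-2)\|y_e\|\ge3\sigma^2\|\tilde y_{j,e}\|.$$
All bits are therefore decoded correctly. Since $|m-\log_2\|\tilde y_{j,e}\||\le2\log_2\sigma+1<M/2$, the two copies agree. On any other edge, both copies have norm at most $2^{M/2}\sigma\|y_e\|\le CD$.

The round thus ends at $z^+=z-h\delta^\top\hat y+O(D)$. By (1), Young's inequality, and Assumption 1,
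$$\langle\delta z,\hat y\rangle\ge c\|y\|^2-\sigma\bar y\|y\|\ge c'\|z\|^2-C\bar y^2$$
for some $c'>0$. Also, $\|\delta^\top\hat y\|\le C(\|z\|+\bar y)$. Expanding $\|z-h\delta^\top\hat y\|^2$ and fixing $h$ small gives
$$\|z^+\|\le\varrho\|z\|+C(\bar y+D),\qquad\varrho<1 .$$
The effort in the round is at most $C(\|z\|+\bar y)$. Iterating and summing the geometric series proves both claims. ∎

## V. Stability Analysis

The state-dependent drift is handled once, by the following lemma.

**Lemma 3.** Let $V$ be a norm and let $w\ge0$. Suppose that there are $C$ and $\gamma<1$, independent of $k$, such that every epoch with initial error $z_0$ satisfies
$$\begin{aligned}V(z)&\le C\big(V(z_0)+w+D\big)&&\text{throughout the epoch},\\ V(z)&\le\gamma V(z_0)+C(w+D)&&\text{at its end}.\end{aligned}\tag{4}$$
Then Definition 2 holds with $w$ in place of $\bar\epsilon\bar y$.

*Proof.* Scale $V$ so that it dominates $\|\cdot\|$, fix $R'$, and put $W=w+2\bar d/k$. While $\|z\|\le R'$, Assumption 2 gives $w+D\le W+\rho(R')S/k$, where $S$ is the running maximum of $V$ in the epoch.

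For $k\ge2C\rho(R')$, the first line of (4) yields $S\le2C(V(z_0)+W)$. For all sufficiently large $k$, the second line then bounds the final value by $\frac{1+\gamma}2V(z_0)+(C+1)W$. Iteration gives (3) with constants $C'\ge1$ and $a$ that do not depend on $R'$. Taking $R'>C'R$ shows, by continuity, that $\|z\|$ never reaches $R'$. ∎

### A. The Exact Condition

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $0\le\theta<\pi/2$ and $\sigma\ge1$. A $(\theta,\sigma)$-tolerant family of decentralized controllers exists if and only if the sheaf has no $(\theta,\sigma)$-phantom.

*Proof. Necessity.* Let $z$ be a phantom, and fix a controller that satisfies (3) with $R=\|z\|$. For each agent $i$, choose a harmonic configuration whose residual restricts to $n^i$. Start the drift-free system there, with exact readings and no disturbances. The right side of (3) is zero, so nothing moves. Hence agent $i$ answers the constant reading $n^i$ with $v_i=0$.

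Now put the targets at the origin and the agents at $z$, and give each agent $i$ the constant reading $n^i$. This is a stationary run with $\bar y=\bar d=0$ and nonzero error, which contradicts (3).

*Sufficiency.* It is enough to verify (4) for the controller of Section IV, with $V=\|\cdot\|$ and $w=\bar\epsilon\bar y$. Put $\Lambda=2\|\delta\|+1$, and choose $K$ and $K'$ so that
$$\sigma^{-1}(Kc_0-\Lambda)-\sigma\Lambda\ge c_0,\qquad K'=3C_0/c_0 .\tag{5}$$

Since $\bar\epsilon\le1+\sigma$, each reading differs from the current $y_e^*$ by at most $w+C\|z\|$. Moreover, $y^*$ varies by at most $D$ within the epoch. The initial levels are therefore $O(\|z_0\|+w)$. By induction over the finitely many slots of Phase 1, all levels and displacements in that phase are $O(\|z_0\|+w+D)$. The budgets then give
$$\|z\|\le C_1(\|z_0\|+w+D)\tag{6}$$
throughout Phases 1 and 2. Crucially, $C_1$ does not depend on $n$ or $T$.

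In Phase 3, the identity $\delta^\top y^*=0$ gives
$$\dot z=-3kT(\mathcal Hz+r)+d,\qquad\|r\|\le C_2(\bar\epsilon\|z\|+w).$$
If the phase starts at $z''$, Grönwall's inequality yields
$$\|z\|\le C_T(\|z''\|+w+D),\tag{7}$$
where $C_T$ does not depend on $n$. Together, (6) and (7) prove the first line of (4).

Let $\ell=\lambda_{\min}(\mathcal H)$ and $\epsilon_0=\ell/(2C_2)$. Choose $T$, then $n$, and then $c_1>0$ so that
$$C_1\exp(-T\ell/2)\le\tfrac12,\qquad 2C_T\varrho^n\le\tfrac12,\qquad c_1<\min\{c_0,\,C_0/C_n\}.$$
The second line of (4), with $\gamma=\frac12$, is checked in three cases. Here $D$ takes its value at the end of the epoch.

*Case 1: $\bar\epsilon\le\epsilon_0$.* Phase 3 is contracting and ends with $\|z\|\le\exp(-T\ell/2)\|z''\|+C(w+D)$. The claim follows from (6).

*Case 2: $\bar\epsilon>\epsilon_0$ and $\bar y+D\ge c_1\|z_0\|$.* Here $\bar y\le w/\epsilon_0$, so $\|z_0\|=O(w+D)$. The claim follows from the first line of (4).

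*Case 3: $\bar\epsilon>\epsilon_0$ and $\bar y+D<c_1\|z_0\|$.* By Lemma 1, some initial level is at least $c_0\|z_0\|$. Apart from the current pulse, the error in Phase 1 has norm at most $2\|z_0\|$, and every residual has norm at most $\Lambda\|z_0\|$. By (5), a pulse from an agent of level at least $c_0\|z_0\|$ raises the receiver to at least that level. By Assumption 3, all agents reach it.

Every budget is consequently at least $3C_0\|z_0\|$. The effort bound in Lemma 2 is at most $(2C_0+C_nc_1)\|z_0\|$, which is strictly smaller, so no budget is exhausted. Lemma 2 and (7) now bound the final error by
$$2C_T\varrho^n\|z_0\|+C(\bar y+w+D).$$
Since $\bar y\le w/\epsilon_0$, the claim follows. ∎

### B. The Sharp Spectral Threshold

**Theorem 2.** Under Assumptions 1 and 2, the controller (2) is $(\theta,\sigma)$-tolerant whenever
$$\sigma-1<\sin(\theta_\lambda-\theta).$$

*Proof.* Write each reading as $\alpha Qy_e$. Here $|\alpha-1|\le\sigma-1$, and $Q$ is the identity or a rotation in the plane of $y_e$ and the reading. The map $Q$ turns every vector by at most $\theta$, and $\|\alpha Q-I\|\le\bar\epsilon$. Since $\delta^\top y^*=0$, the term $y^*$ in (1) contributes $O(k\bar\epsilon\bar y)$ to $v$.

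For an edge from $i$ to $j$, let $a=\mathcal F_{i\trianglelefteq e}z_i$ and $b=\mathcal F_{j\trianglelefteq e}z_j$, and let $Q,Q'$ be the rotations at its two ends. At a target, take $b=0$ and $Q'=Q$. With $s=a-b$,
$$\begin{aligned}\langle a,Qs\rangle-\langle b,Q's\rangle&=\tfrac12\langle s,(Q+Q')s\rangle+\tfrac12\langle a+b,(Q-Q')s\rangle\\&\ge\cos\theta\,\|s\|^2-\sin\theta\,\|a+b\|\|s\|.\end{aligned}$$
The range factors change the left side by at most $(\sigma-1)(\|a\|+\|b\|)\|s\|$. The definition of $\lambda$ gives
$$\sum_e\|a+b\|^2=2z^\top\mathcal H_0z-\|\delta z\|^2\le\cot^2\theta_\lambda\,\|\delta z\|^2,\qquad \sum_e(\|a\|+\|b\|)^2\le\frac{\|\delta z\|^2}{\sin^2\theta_\lambda}.$$
Summing over edges and applying the Cauchy–Schwarz inequality yields
$$\langle z,v\rangle\le-k\,\frac{\sin(\theta_\lambda-\theta)-(\sigma-1)}{\sin\theta_\lambda}\,\|\delta z\|^2+Ck\bar\epsilon\bar y\|z\|.$$
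Integrating the resulting inequality for $\|z\|$ over an epoch gives (4). ∎

**Remark 1.** If the two ends of each edge share one reading, the edge term is $\langle s,\alpha Qs\rangle\ge\sigma^{-1}\cos\theta\|s\|^2$. The controller (2) then tolerates every $\theta<\pi/2$ and every $\sigma$. The next theorem therefore measures the cost of having no communication.

Necessity in Theorem 1 uses the fact that (3) forces a correctly placed team to stay still. Part (b) below removes this requirement, so it also covers calibration maneuvers and persistent bounded probing.

**Theorem 3.** For every $\lambda\in(0,1]$ and $\theta\in(\theta_\lambda,\pi/2)$, there is a sheaf with two agents, two targets, and normalized gap $\lambda$ that satisfies Assumptions 1 and 3 and has the following properties.

(a) It has a $(\theta,1)$-phantom, so no decentralized family is $(\theta,1)$-tolerant.

(b) Let $\sigma>1$ and $\bar\omega>0$. Consider drift-free runs that start at the origin and have continuous disturbances bounded by $\bar\omega$. Suppose that a decentralized controller achieves $\limsup_{t\to\infty}\|z\|\le b$, for a fixed $b<\infty$, on all such runs with exact readings. Then, for every $L$, there is such a run with $(\theta,\sigma)$-readings in which, for all large $t$, the disturbances vanish, the targets rest at the origin, and $\|z(t)\|\ge L$.

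*Proof.* All four states are scalar. The agents move on two lines with directions $u_1=(\cos\beta,\sin\beta)$ and $u_2=(\cos\beta,-\sin\beta)$. They sense each other in the plane, and each senses one target. The residuals are
$$y_0=q_1u_1-q_2u_2,\qquad s_i=\sqrt c\,(q_i-p_i).$$
For small $c>0$, choose $\beta\in(0,\pi/4]$ with $\cos2\beta=(1+c)(1-\lambda)$. The matrix $\mathcal H$ has diagonal entries $1+c$ and off-diagonal entries $-\cos2\beta$, so the normalized gap is $\lambda$. The angle
$$\phi_*\triangleq\beta+\arcsin\frac{c}{2\sin\beta}$$
tends to $\theta_\lambda$ as $c\to0$. Fix $c$ so that $\phi_*<\theta$.

The map $(q,p)\mapsto(y_0,s_1,s_2)$ is bijective, and a configuration is harmonic exactly when
$$\sqrt c\,s_1=-\langle u_1,y_0\rangle,\qquad\sqrt c\,s_2=\langle u_2,y_0\rangle.\tag{8}$$
For $0\le\phi\le\phi_*$, let $x^1(\phi)$ and $x^2(\phi)$ be the harmonic configurations with planar residuals $2\sin\beta\,(-\sin\phi,\cos\phi)$ and $2\sin\beta\,(\sin\phi,\cos\phi)$, respectively. Define a third configuration $x(\phi)$ by
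$$q_1=q_2=1,\qquad p_1=p_2=1-\frac{2\sin\beta\,\sin(\phi-\beta)}{c}.$$
Its planar residual is $(0,2\sin\beta)$.

By (8), the configurations $x(\phi)$ and $x^i(\phi)$ have the same residual $s_i$. Their planar residuals differ by a rotation through the angle $\phi$. All three configurations coincide at $\phi=0$, and the targets in $x(\phi_*)$ are at the origin. Hence $(1,1)$ is a phantom, which proves (a).

For (b), call a run *exact* if it is of the stated kind and has exact readings. There is an exact run on some interval $[0,t_0]$ all of whose exact continuations satisfy
$$\|z(t)\|\le b+1\qquad\text{for }t\ge t_0+1.\tag{9}$$
Otherwise, every finite exact run could be prolonged by at least one time unit to a point where $\|z\|>b+1$. Repeating this would contradict the hypothesis.

Fix a large $R$. Continue this run until a time $t_1\ge t_0+1$ at which the disturbances are zero and the targets occupy their positions in $Rx(0)$. Let $\phi(t)$ rise smoothly from $0$ at $t_1$ to $\phi_*$, with $\dot\phi(t_1)=0$, and then stay constant. Make the rise slow enough that all disturbances below are bounded by $\bar\omega$.

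For $i=1,2$, let run $i$ be an exact continuation with disturbance $R\frac{d}{dt}x^i(\phi(t))$. Its targets follow $Rx^i(\phi(t))$, and its error $z^i$ satisfies $\dot z^i=v^i$ and (9).

Now splice the two runs. After $t_1$, apply the disturbance $R\frac d{dt}x(\phi(t))$, and give agent $i$ the readings that it receives in run $i$. By causality, it issues the same commands as in run $i$, so $q_i=R+z_i^i$.

In the spliced run, each agent reads $s_i$ exactly. The true planar residual is within $2(b+1)$ of the planar residual of $Rx(\phi)$. The reading of agent $i$ is within $2(b+1)$ of the planar residual of $Rx^i(\phi)$. These two reference vectors have length $2R\sin\beta$ and make an angle of at most $\phi_*<\theta$. Since $\sigma>1$, all readings are $(\theta,\sigma)$-readings once $R$ is large. Eventually $p=0$ and $\|z\|\ge R-b-1$, which exceeds $L$ for large $R$. ∎

### C. Static Linear Controllers

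Clocks and signaling are unnecessary for $\theta<\pi/4$ if an offset of order $\bar y$ is acceptable.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, and let $\theta<\pi/4$ and $\sigma\ge1$. There are constant matrices $K_{i,e}$ such that $v_i=-k\sum_{e\ni i}K_{i,e}\tilde y_{i,e}$ satisfies Definition 2 with $\bar y$ in place of $\bar\epsilon\bar y$. In particular, this controller is tolerant if $\mathcal Y=0$. On some sheaf with $\mathcal Y=0$ that satisfies Assumption 1, no static linear family is $(\pi/4,1)$-tolerant.

*Proof.* Number the edges. Let $\delta_r$ be the row block of edge $r$, and let $Z_r=\bigcap_{s\le r}\ker\delta_s$. Select rows $B_r$ of $\delta_r$ so that $B_1,\dots,B_r$ are independent and have kernel $Z_r$. All the selected rows together form an invertible matrix.

Apply Laplace expansion to this matrix repeatedly, starting from the last row block. This partitions the coordinates into sets $I_r$ such that $B_r$ is invertible on the columns $I_r$, and $(B_1;\dots;B_r)$ is invertible on the columns $I_1\cup\dots\cup I_r$. Let $A_r$ be the span of the coordinates $I_r$. The first property shows that these coordinates belong to the ends of edge $r$. The second shows that $A_1\oplus\dots\oplus A_r$ is a complement of $Z_r$.

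Let $\Pi_r$ be the projection onto $Z_r$ along this complement, with $\Pi_0=I$, and put $\zeta_r=\delta_r\Pi_{r-1}$. The map $\zeta_r$ vanishes on $A_s$ for $s<r$. It is injective on $A_r$, because $a\in A_r$ and $\zeta_ra=0$ imply
$$\Pi_{r-1}a\in Z_r\cap(A_1\oplus\dots\oplus A_r)=0.$$
By a dimension count, $\zeta_rA_r=\operatorname{im}\zeta_r$. Since $\zeta_r=\delta_r$ on $Z_{r-1}$, induction gives $\bigcap_{s\le r}\ker\zeta_s=Z_r$, and hence
$$\|\delta_rz-\zeta_rz\|\le C\sum_{s<r}\|\zeta_sz\|.\tag{10}$$

Split $A_r=E_{2r-1}\oplus E_{2r}$ into the coordinates of the tail and those of the head. Let $S_{2r-1}=\zeta_rE_{2r-1}$, and let $S_{2r}$ be its orthogonal complement in $\operatorname{im}\zeta_r$. For $l\in\{2r-1,2r\}$, let $P_l$ be the orthogonal projection onto $S_l$, and set $\xi_l=P_l\zeta_r$. Then $\xi_l\colon E_l\to S_l$ has an inverse $J_l$, and $\xi_lJ_{l'}=0$ for $l'<l$. For $\kappa,\tau\in(0,1)$, define
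$$v=-k\sum_l\tau^lJ_lP_l\,\tilde y^{(l)},\qquad V(z)=\max_l\kappa^{\lceil l/2\rceil}\|\xi_lz\|,$$
where $\tilde y^{(l)}$ is the reading of edge $\lceil l/2\rceil$ taken by the owner of $E_l$. Terms with $E_l=0$ are omitted. This controller is decentralized, and $V$ is a norm.

Suppose that $V>\bar y/\kappa$. Let $l$ attain the maximum, and write $r=\lceil l/2\rceil$ and $\xi=\xi_lz$. The vector $\xi$ is the larger of the two orthogonal components of $\zeta_rz$, so its angle with $\zeta_rz$ is at most $\pi/4$. By maximality, (1), and (10),
$$\|y_r-\zeta_rz\|\le C\kappa\|\xi\|.$$
Put $\chi=(\pi/4-\theta)/2$. Fix $\kappa$ so small that $y_r$ lies within angle $\chi$ of $\zeta_rz$ and $\|y_r\|\ge\|\xi\|/2$. The reading then lies within angle $\pi/2-\chi$ of $\xi$, so
$$\langle\xi,\tilde y^{(l)}\rangle\ge a_0\|\xi\|^2,\qquad a_0\triangleq\frac{\sin\chi}{2\sigma}.$$
Terms with $l'<l$ do not affect $\xi_lz$, and every reading is $O(\|\xi\|)$ with a constant independent of $\tau$. Therefore
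$$\tfrac d{dt}\|\xi_lz\|\le-k\tau^l(a_0-C\tau)\|\xi\|+C\|d\|.$$
For small $\tau$, it follows that $\dot V\le-akV+C\|d\|$ at almost every time when $V>\bar y/\kappa$, for some $a>0$. This gives (4) with $w=\bar y$.

For sharpness, take two planar agents and one planar target. Let $y_0=q_1-q_2$, and let $s_i$ be the $i$th coordinate of $q_i-p$. The map $\delta$ is invertible, so $\mathcal Y=0$ and all values of $(y_0,s_1,s_2)$ occur with $p=0$.

A static linear law for agent $i$ maps $\mathbb R\times\mathbb R^2$ to $\mathbb R^2$, so it annihilates some nonzero pair $(s_i,w_i)$. If some $w_i$ is zero, keep that $s_i$ and set the other residuals to zero. Otherwise, scale the pairs so that $w_1$ and $w_2$ are unit vectors at an angle of at most $\pi/2$. Take $y_0$ to be their unit bisector, and let agent $i$ read $y_0$ as $w_i$. In both cases there is a nonzero equilibrium with $(\pi/4,1)$-readings, which contradicts (3). ∎

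## VI. Example

Place $N\ge2$ planar agents on a path between two targets, with identity restriction maps and exact ranges. This extends the three-vertex example of [1]. Write the residuals $y_0,\dots,y_N$ in the direction of the path. They are all equal in a harmonic configuration. A phantom is therefore a closed equilateral polygon in which consecutive sides $y_{i-1},y_i$ make an angle of at most $2\theta$.

The regular $(N+1)$-gon is a phantom for $\theta\ge\pi/(N+1)$. For smaller $\theta$, let $u$ be the unit direction of the middle side, or the unit bisector of the two middle sides. Then $y_j$ lies within angle $|2j-N|\theta$ of $u$, so
$$\Big\langle u,\sum_{j=0}^Ny_j\Big\rangle\ge\|y_0\|\sum_{j=0}^N\cos\big((2j-N)\theta\big)=\|y_0\|\,\frac{\sin((N+1)\theta)}{\sin\theta}>0,$$
and the polygon cannot close. By Theorem 1, a tolerant family exists exactly when $\theta<\pi/(N+1)$.

Now merge the two targets into one. The matrix $\mathcal H$ is unchanged, and the regular polygon is still an equilibrium of (2) at $\theta=\pi/(N+1)$. However, $\mathcal Y=0$, so there are no phantoms. Theorem 4 gives a static linear controller for every $\theta<\pi/4$, and Theorem 1 gives a controller for every $\theta<\pi/2$. The second target alone reduces the optimal tolerance from $\pi/2$ to $\pi/(N+1)$.

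## VII. Conclusion

Under the stated assumptions, phantoms are the only obstruction to extending the tracking guarantee of [1] to imperfect range–bearing sensors. The sheaf Laplacian controller has the best bearing tolerance that can be guaranteed from the normalized gap alone, although it can be far from optimal on a particular sheaf. The new controllers establish what is possible and are not tuned for practice: one uses a common clock and fast pulses, and the other uses widely separated gains. The optimal tolerance under actuator limits remains to be determined.
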